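\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Uad}{U_{ad}}

\title[Multilevel correction with smoothed polynomial complexity]
{A multilevel correction method with smoothed polynomial complexity for strict
local minimizers of semilinear elliptic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

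{\bf Abstract:}\hspace*{10pt}
We study the tracking problem for a monotone semilinear elliptic equation on a
convex polygon or polyhedron, with box constraints on the control and a Tikhonov
parameter $\alpha>0$. We construct a randomized multilevel correction method
that assumes no second order optimality condition and no good initial guess.
Whenever it stops, it returns an $\mathcal O(h^2)$ approximation of a strict
local minimizer. Suppose that the desired state is an arbitrary $L^2$ function
plus Gaussian noise with covariance $\sigma^2(-\Delta)^{-2}$. Then the method
stops almost surely, and with probability at least $1-\delta$ its work is at most
$CN+P$, in exact arithmetic with exact integration on elements. Here $N$ is the
dimension of the finest space, and $C$ depends only on the domain and the meshes.
The number $P$, which also bounds the error constant, is polynomial in
$1/\alpha$, $1/\sigma$, $1/\delta$ and the size of the data. The main idea is to
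let the desired state perform a small random walk during a descent iteration on
the coarse mesh.

{\bf Keywords:}\hspace*{10pt} Optimal control problems, semilinear elliptic
equation, control constraints, multilevel correction method, second order
conditions, smoothed analysis

\section{Introduction}

The standard model of nonconvex optimization with partial differential equations
is
\begin{equation}\label{OCP}
\min_{u\in\Uad}\ J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2,
\qquad \Uad=\{u\in L^2(\Omega):a\le u\le b\},
\end{equation}
subject to
\begin{equation}\label{state}
-\Delta y+\phi(\cdot,y)=f+u\ \ \mbox{in }\Omega,\qquad y=0\ \ \mbox{on }\partial\Omega .
\end{equation}
Its finite element approximation is well understood near a local minimizer that
satisfies a second order sufficient condition, see \cite{ACT,CT}.

Multigrid methods for elliptic control problems go back to Hackbusch
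\cite{Hack80}. Building on the multilevel correction idea of Lin and Xie
\cite{LX}, Gong, Xie and Yan \cite{GXY} set out to make a control problem as
cheap as a linear boundary value problem. They solve only linear equations on the
fine meshes and optimize only in a slightly enlarged coarse space. For
\eqref{OCP}--\eqref{state} they obtain errors of order $h^2$ under three
conditions. The Hessian of $J$ has to be coercive at the solution. The coarse
mesh has to be fine enough in terms of the unknown coercivity constant. Finally,
the nonconvex coarse problems have to be solved, and the appropriate solution has
to be selected. The local theory of Newton type methods rests on similar
conditions.

It is therefore natural to ask whether a local minimizer can be computed at
multigrid cost, with a bound in terms of the data alone. There are criteria for
checking that a given point is near a local minimizer or is itself a local or
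global one \cite{RW,FJ,ADH}, but they do not provide a point that passes the
check. Minimizers may be nonunique and unstable \cite{Pighin,CH}. In finite
dimensions, second order conditions hold for almost all linear perturbations
\cite{SR}, but this gives no bound for the constants. Perturbed gradient descent
finds a point with small gradient and almost nonnegative Hessian in polynomial
time \cite{Jin}, but such a point can be far from every local minimizer. In the
worst case, locating local minimizers and even stationary points of finite
dimensional problems is computationally hard \cite{AZ,FGHS}.

In this paper we answer the question in the sense of smoothed analysis
\cite{ST,BV}. Let $\Omega$ be a convex polygon or polyhedron, let $\alpha>0$, and
let $\phi$ be nondecreasing in $y$ with locally Lipschitz second derivative. Let
$R_0$ bound $\alpha$, $1/\alpha$, $a$, $b$, $f$ and the derivatives of $\phi$ as
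in Assumption \ref{A:data}. Suppose that
\[
y_d=y_0+\sigma\xi,
\]
where $y_0\in L^2(\Omega)$ is arbitrary and $\xi$ is a centered Gaussian field
with covariance $(-\Delta)^{-2}$. The method is given $y_d$, but neither $y_0$
nor $\sigma$, and it solves the problem for this $y_d$. We prove in Theorems
\ref{T:error} and \ref{T:work} that, with probability at least $1-\delta$, it
finds a control $u_h$ such that
\begin{equation}\label{intro}
\|u_h-\bar u\|_{L^2(\Omega)}\le Ph^2,\qquad \mbox{total work}\le CN+P,
\end{equation}
for a strict local minimizer $\bar u$, where
\[
P=C\max\{R_0,\|y_0\|_{L^2(\Omega)},\sigma,\sigma^{-1},\delta^{-1}\}^{c}.
\]
Here $N$ is the dimension of the finest space, $c$ is an absolute constant, and
$C$ depends only on $\Omega$ and the mesh hierarchy. The functional grows
quadratically around $\bar u$, with constant and radius $1/P$. Thus the
nonconvexity, the constraints and the parameter $\alpha$ affect the work only
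through an additive polynomial term. We know of no earlier polynomial bound for
locating a local minimizer of \eqref{OCP}--\eqref{state} that is free of second
order and smallness assumptions.

The scheme has three steps. (1) On a coarse mesh, run a damped projection
iteration while the desired state follows a small random walk that ends at $y_d$.
(2) Test the result. If it fails, refine the parameters and repeat. (3) On each
finer mesh, solve two Poisson problems and one linear problem in the coarse
space.

The analysis of the first step is the heart of the paper. The steps of the walk
have mean zero, so on average they do not raise the cost, and the residual of the
iteration is small most of the time. But if the Hessian had a small or negative
eigenvalue, the steps would accumulate in the residual. Hence the Hessian is
positive definite on the inactive set most of the time, with a polynomial margin.
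Following one eigenvector along the iteration is familiar from the analysis of
saddle points in \cite{Jin}. There the iterate is perturbed and negative
curvature is excluded. By moving the data we exclude zero curvature as well.
Random paths in the data are also used, in a different way, for polynomial
systems \cite{BP}. To handle the constraints, we show that the noise makes the
nearly biactive set small for all controls at once. This is a covering argument
in the spirit of regularization by noise \cite{Davie}. The second step follows
the idea of \cite{RW}. The third is a linearized form of the correction step of
\cite{GXY}, closely related to the iterations in \cite{Atkinson,Hack80,KS}.

The minimizer that we find need not be global. The exponent $c$ is very large,
and we have not tried to reduce it. The result is a complexity theorem, and we
report no numerical experiments.

Section 2 describes the problem and its discretization. Section 3 treats the
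coarse mesh. Section 4 contains the multilevel correction method with its error
and work estimates, and Section 5 lists some open questions.

\section{Finite element method for the optimal control problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or
polyhedron. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner
product of $L^2=L^2(\Omega)$, and $\|\cdot\|_k$ for the norm of $H^k(\Omega)$.
Operator norms without a subscript refer to $L^2$. Let $S$ be the inverse of
$-\Delta$ with zero boundary values. It is bounded from $L^2$ to
$H^2\subset L^\infty$, and by duality from $L^1$ to $L^2$. Its Hilbert--Schmidt
norm $\|S\|_{HS}$ is finite since $d\le3$.

We suppress the variable $x$ in $\phi$, and primes denote derivatives in $y$. Put
\[
Y=\|S\|_{L^2\to L^\infty}\big(\|f\|+\|\max(|a|,|b|)\|\big).
\]

\begin{Assumption}\label{A:data}
The function $\phi$ is measurable in $x$ and of class $C^2$ in $y$, with
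$\phi(0)=0$ and $\phi'\ge0$. Moreover $a\le b$ and $\alpha>0$. The number
$R\ge2$ bounds
\[
\alpha,\quad\alpha^{-1},\quad\|a\|_{L^\infty},\quad\|b\|_{L^\infty},\quad\|f\|,
\]
and, for $|y|\le Y+1$, it bounds $\phi'$, $|\phi''|$ and the Lipschitz constant
of $\phi''$ in $y$.
\end{Assumption}

Let $G(u)$ be the solution of \eqref{state}. By comparison, $|G(u)|\le S|f+u|\le
Y$ for $u\in\Uad$. We replace $\phi'(y)$ by $\phi'(\pm(Y+\tanh(|y|-Y)))$ for
$\pm y>Y$. This does not change the problem, and the bounds on the derivatives of
$\phi$ now hold for all $y$, with $2R$ in place of $R$.

We fix a quasi-uniform hierarchy of simplicial meshes $\cT_h$, in which each
regular refinement halves $h$. Let $V_h\subset H_0^1(\Omega)$ be the spaces of
continuous piecewise linear functions, and let $S_h$ be the Galerkin
approximation of $S$. Then $\|S-S_h\|\le Ch^2$ and
$\|S_h\|_{L^2\to L^\infty}\le C$. For $g\in L^2$, the full multigrid method
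computes in $C\dim V_h$ operations a function $MG_hg\in V_h$ with
\begin{equation}\label{MG}
\|MG_hg-Sg\|\le Ch^2\|g\|,
\end{equation}
see \cite[Chapters 5--7]{Hack85}. As in \cite{GXY}, the control is discretized
variationally \cite{Hinze}. We count as one operation an exact arithmetic
operation or comparison, the drawing of a uniform random number, and the integral
over one element of an expression formed from the data and a bounded number of
polynomials of bounded degree.

Throughout, $C$ denotes a constant that depends only on $\Omega$ and the
hierarchy. Such constants are regarded as known. The letter $P$ denotes a number
$CR^c$ with an absolute exponent $c$. Both may change from line to line. A
hypothesis such as $\omega\le1/P$ refers to a sufficiently large number of this
form. \emph{The numbers $P$ never depend on the parameters $n$, $\gamma$,
$\omega$, $\eta$, $M$ and $H$ introduced below.}

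Since the desired state will vary, we write $z$ for it and set
\[
j_z(u)=\frac12\|G(u)\|^2-(z,G(u))+\frac\alpha2\|u\|^2 .
\]
Thus $J$ and $j_{y_d}$ differ by a constant. We call a pair $(u,z)$
\emph{admissible} if
\[
u\in\Uad,\qquad\|z\|\le R_1:=8R^2(1+\|S\|_{HS})+1 .
\]
The distance between pairs is the sum of the two $L^2$ distances. With a pair we
associate
\[
y=G(u),\quad L=-\Delta+\phi'(y),\quad p=L^{-1}(y-z),\quad
m=1-\phi''(y)p,\quad\cK=L^{-1}mL^{-1}.
\]
The operator $\cK$ is compact and self-adjoint on $L^2$.

\begin{Lemma}\label{L:smooth}
On the set of pairs within distance one of an admissible pair, the quantities
$y,p\in H^2$, $m\in L^\infty$ and $L^{-1},\cK:L^2\to H^2$ are bounded by $P$ and
are Lipschitz functions of $(u,z)$ with constant $P$. The derivative of $p$ in
the direction $(v,w)$ is $\cK v-L^{-1}w$. Moreover $j_z'(u)=\alpha u+p$ and
$j_z''(u)=\alpha\,\Id+\cK$.
\end{Lemma}
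\begin{proof}
If $-\Delta v+qv=g$ with $v\in H_0^1$ and $0\le q\le2R$, then $\|v\|_1\le C\|g\|$,
and hence $\|v\|_2\le C\|g-qv\|\le P\|g\|$. This applies to $L^{-1}g$, to $G(u)$
and to $G(u_1)-G(u_2)$. It follows that $\phi'(y)$ and $\phi''(y)$ are Lipschitz
functions of $u$ with values in $L^\infty$. The resolvent identity gives the
claim for $L^{-1}$. The remaining quantities are products of bounded Lipschitz
factors. The implicit function theorem gives $G'(u)=L^{-1}$, and the formulas
follow by differentiating $j_z$ and the equation $Lp=y-z$.
\end{proof}

On a coarse mesh of size $H\le1/2$ we use the following discrete counterparts.
Given $\tilde y\in V_H$, let $\tilde L^{-1}:L^2\to V_H$ be the Galerkin solution
operator of $-\Delta+\phi'(\tilde y)$, and put
\[
\tilde p=\tilde L^{-1}(\tilde y-z),\qquad\tilde m=1-\phi''(\tilde y)\tilde p,
\qquad\tilde\cK=\tilde L^{-1}\tilde m\tilde L^{-1}.
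\]

\begin{Lemma}\label{L:coarse}
A deterministic procedure, with work polynomial in $R$ and $1/H$, computes
$\tilde y$ and $\tilde p$ from the load vectors of $u$ and $z$ so that, for
admissible pairs,
\[
\|y-\tilde y\|+\|p-\tilde p\|+\|m-\tilde m\|+\|\cK-\tilde\cK\|\le PH,
\qquad\|\tilde m\|_{L^\infty}\le P.
\]
\end{Lemma}
\begin{proof}
The map $v\mapsto v-S_H(f+u-\phi(v))$ on $V_H$ is strongly monotone with constant
one and Lipschitz with constant $P$ in the energy norm. So $P\log(1/H)$ damped
fixed point steps approximate its zero to within $H$. Call the result $\tilde y$.
C\'ea's lemma gives $\|y-\tilde y\|\le PH$. Since $L^{-1}$ maps into $L^\infty$,
we have $\|(\phi'(y)-\phi'(\tilde y))L^{-1}\|\le PH$, and C\'ea's lemma gives
$\|L^{-1}-\tilde L^{-1}\|\le PH$. This proves the estimates for $p$ and $m$. The
identity $\tilde p=S_H(\tilde y-z-\phi'(\tilde y)\tilde p)$ bounds $\tilde p$ and
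$\tilde m$ in $L^\infty$. Finally,
\[
\cK-\tilde\cK=L^{-1}(m-\tilde m)L^{-1}+(L^{-1}-\tilde L^{-1})\tilde mL^{-1}
+\tilde L^{-1}\tilde m(L^{-1}-\tilde L^{-1}).\qedhere
\]
\end{proof}

For $q\in L^2$, let $U(q)$ be the pointwise projection of $-q/\alpha$ onto
$[a,b]$, and let $\chi_q$ be the indicator function of $\{a<-q/\alpha<b\}$. The
first order optimality condition says that the residual
\[
r(u,z)=U(p)-u
\]
vanishes. With $\chi=\chi_p$, the formal derivatives of $r$ in $u$ and $z$ are
$-\cA$ and $\cB$, where
\[
\cA=\Id+\alpha^{-1}\chi\cK,\qquad\cB=\alpha^{-1}\chi L^{-1}.
\]
They are useful only if $p$ is rarely close to a kink of $U$. We therefore put
\[
B_\eta(q)=\{|q+\alpha a|\le\eta\}\cup\{|q+\alpha b|\le\eta\}.
\]

\begin{Definition}
Let $\eta,\omega,\gamma\in(0,1]$. An admissible pair is
\emph{$(\eta,\omega)$-regular} if $|B_\eta(p)|\le\omega^2$. It is
\emph{$\gamma$-stable} if $\Id+\alpha^{-1}\chi\cK\chi\ge\gamma\,\Id$.
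\end{Definition}

Stability means that $j_z''(u)$ is coercive, with constant $\alpha\gamma$, on the
functions supported in the inactive set. The next lemma is a quantitative form of
the norm gap argument for semismooth Newton methods \cite{HIK}.

\begin{Lemma}\label{L:lin}
Let $(u,z)$ be $(\eta,\omega)$-regular.
\begin{enumerate}
\item[(i)] Let $\|q_i-p\|\le\epsilon$ for $i=1,2$. The function
$U(q_1)-U(q_2)+\alpha^{-1}\chi(q_1-q_2)$ is bounded pointwise by
$\alpha^{-1}|q_1-q_2|$. This function and $\chi_{q_1}-\chi$ vanish outside a set
of measure at most $\omega^2+2\epsilon^2/\eta^2$.
\item[(ii)] If $(u_1,z_1)$ and $(u_2,z_2)$ are within distance $\omega\eta$ of
$(u,z)$, then
\begin{multline*}
\|r(u_1,z_1)-r(u_2,z_2)+\cA(u_1-u_2)-\cB(z_1-z_2)\|\\
\le P\omega\big(\|u_1-u_2\|+\|z_1-z_2\|\big).
\end{multline*}
\end{enumerate}
\end{Lemma}
\begin{proof}
The difference quotients of $U$ lie in $[-\alpha^{-1},0]$, which gives the
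pointwise bound. Outside $B_\eta(p)\cup\{|q_1-p|>\eta\}\cup\{|q_2-p|>\eta\}$, the
values $p$, $q_1$, $q_2$ lie in one component of
$\mathbb R\setminus\{-\alpha a,-\alpha b\}$. So (i) follows from Chebyshev's
inequality.

For (ii), let $p_i$ be the adjoint states of the two pairs, and let $e$ be the
distance between the pairs. By Lemma \ref{L:smooth}, $\|p_i-p\|\le P\omega\eta$
and $\|p_1-p_2\|_{L^\infty}\le Pe$. Hence (i) gives
\[
\|U(p_1)-U(p_2)+\alpha^{-1}\chi(p_1-p_2)\|\le P\omega e.
\]
By the same lemma, $p_1-p_2$ differs from $\cK(u_1-u_2)-L^{-1}(z_1-z_2)$ by at
most $P\omega\eta e$.
\end{proof}

\section{A randomized method on the coarse mesh}

In this section we compute a control $u$ such that $(u,y_d)$ is regular and
stable and has a small residual. Let $(\lambda_i,e_i)$ be the normalized
Dirichlet eigenpairs of $-\Delta$, and put
\[
\xi=\sum_{i\ge1}\lambda_i^{-1}g_ie_i
\]
with independent standard normal variables $g_i$. Then
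$\mathbb E\|\xi\|^2=\|S\|_{HS}^2$. The Cameron--Martin space of $\xi$ is
$H^2\cap H_0^1$ with the norm $\|\Delta\cdot\|$. We use two standard facts
\cite[Chapters 2 and 3]{Bogachev}.
\begin{enumerate}
\item[(G1)] For $w$ in this space, the laws of $\xi$ and $\xi+w$ have total
variation distance at most $\|\Delta w\|$.
\item[(G2)] If $w_1,\dots,w_k$ are orthonormal in this space, then
$\xi=\sum_ig_i'w_i+\xi'$, where the $g_i'$ are standard normal and
$g_1',\dots,g_k',\xi'$ are independent.
\end{enumerate}

\begin{Assumption}\label{A:noise}
We have $y_d=y_0+\sigma\xi$ with $\sigma>0$ and $\|y_0\|,\sigma,\sigma^{-1}\le R$.
The function $y_0$, the other data and the starting control $u_0\in\Uad$ are
deterministic. The random numbers of the algorithm are independent of $\xi$.
\end{Assumption}

We begin with regularity. The iterates depend on the noise, so we need a
statement that holds for all controls simultaneously.

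\begin{Lemma}\label{L:kink}
Let Assumptions \ref{A:data} and \ref{A:noise} hold, let $0<\omega\le1$, and put
$\eta=\omega^{70}/P$. With probability at least $1-1/(4R)$, all pairs
$(u,y_d+w)$ with $u\in\Uad$ and $\|w\|_2\le1$ are admissible and
$(\eta,\omega)$-regular.
\end{Lemma}
\begin{proof}
By Markov's inequality, $\|y_d\|\le R_1-1$ with probability at least $1-1/(8R)$.
In that case all the pairs are admissible, and their adjoint states satisfy
\[
p=S(y-\phi'(y)p-w)-Sy_0-Z,\qquad Z=\sigma S\xi,\qqu\|y\|_2+\|p\|_2\le P.
\]

Let $\cF_0$ be the set of functions $v-\phi'(v)q-w$ with
$\|v\|_2,\|q\|_2,\|w\|_2\le P$. For $0<\epsilon\le1$, the unit ball of $H^2$ can
be covered by $\exp(C\epsilon^{-d/2})$ balls of radius $\epsilon$ in $L^2$
\cite{BS}. On the indicated set, the map $(v,q,w)\mapsto v-\phi'(v)q-w$ is
Lipschitz in $L^2$ with constant $P$. So $\cF_0$ is covered by
$\exp(P\epsilon^{-d/4})$ balls of radius $\sqrt\epsilon$. The operator $S$ maps
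each of them into an $H^2$ ball of radius $C\sqrt\epsilon$, which is covered by
$\exp(C\epsilon^{-d/4})$ balls of radius $\epsilon$ in $L^2$. Hence the
deterministic set
\[
\cF=(S\cF_0-Sy_0+\alpha a)\cup(S\cF_0-Sy_0+\alpha b)
\]
has an $\epsilon$-net in $L^2$ with at most $\exp(P\epsilon^{-d/4})$ elements.
Both $p+\alpha a$ and $p+\alpha b$ belong to $\cF-Z$.

Let $0<\kappa<1$, and let $Q_i=x_i+(0,\kappa)^d$ be the cubes of a Cartesian grid
that lie in $\Omega$. They cover $\Omega$ up to a set of measure $C\kappa$. Let
$\beta$ be the positive multiple of $\prod_{l=1}^d(t_l(1-t_l))^4$ on $(0,1)^d$
with $\|\Delta^2\beta\|_{L^2((0,1)^d)}=1$. Extend it by zero and put
\[
\beta_i(x)=\kappa^{4-d/2}\beta\big((x-x_i)/\kappa\big).
\]
These functions lie in $H_0^4(Q_i)$, so the functions $-\Delta\beta_i$ are
orthonormal in the Cameron--Martin space. By (G2),
$Z=\sigma\sum_ig_i'\beta_i+Z'$ with independent $g_i'$ and $Z'$.

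Put $\eta=\kappa^{7/2}$, fix $v\in L^2$, and condition on $Z'$. The variables
\[
\mu_i=|Q_i\cap\{|v-Z|\le2\eta\}|\in[0,\kappa^d]
\]
are then independent. A point $x\in Q_i$ belongs to $\{|v-Z|\le2\eta\}$ with
probability at most
\[
\min\Big\{1,\frac{2\eta}{\sigma\beta_i(x)}\Big\}
\le\Big(\frac{2\eta}{\sigma\beta_i(x)}\Big)^{1/5}.
\]
Since $\beta^{-1/5}$ is integrable and $\kappa^{4-d/2}\ge\kappa^3$, the mean of
$\sum_i\mu_i$ is at most $P\kappa^{1/10}$. By Hoeffding's inequality, the sum
exceeds its mean by $\kappa^{1/10}$ with probability at most
$\exp(-2\kappa^{1/5-d}/|\Omega|)$.

We apply this to every element of the net with
$\epsilon=\eta\kappa^{1/20}=\kappa^{71/20}$. The total probability of failure is
at most
\[
\exp\big(P\kappa^{-71d/80}-2\kappa^{1/5-d}/|\Omega|\big).
\]
As $d-\frac15-\frac{71d}{80}\ge\frac1{40}$, this is at most $1/(8R)$ for
$\kappa\le1/P$. Each $v\in\cF$ differs from its net element by more than $\eta$
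only on a set of measure $\epsilon^2/\eta^2=\kappa^{1/10}$. So, outside the
failure event,
\[
|\{|v-Z|\le\eta\}|\le P\kappa^{1/10}\qquad\mbox{for all }v\in\cF.
\]
The choice $\kappa=\omega^{20}/P$ completes the proof.
\end{proof}

Next we define the steps of the random walk. For an element $T$ of a mesh
$\cT_\ell$ of the hierarchy, let $\psi_T\in H_0^2(T)$ be the square of the
product of the barycentric coordinates, scaled so that $\|\psi_T\|=1$. Put
\begin{equation}\label{zeta}
\zeta=\sum_{T\in\cT_\ell}\nu_T\psi_T,
\end{equation}
where the $\nu_T$ are independent and uniformly distributed on $[-1,1]$. These
steps excite every direction of small or negative curvature, in the following
sense.

\begin{Lemma}\label{L:soft}
We can choose $\ell\ge1/P$ with the following property. If an admissible pair is
not $\gamma$-stable, where $\gamma\le1/2$, then there are $\lambda<\gamma$ and
$w\in L^2$ with
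\[
\cA^*w=\lambda w,\qquad\|w\|\le P,\qquad\operatorname{Var}\,(\cB\zeta,w)\ge1/P.
\]
\end{Lemma}
\begin{proof}
By compactness, $\Id+\alpha^{-1}\chi\cK\chi$ has a normalized eigenvector $v$
with an eigenvalue $\lambda<\gamma$. It satisfies $v=\chi v$ and
$\chi\cK v=-\alpha(1-\lambda)v$. Put $w=-\cK v/(\alpha(1-\lambda))$. Then
$\|w\|\le P$ and $\chi w=v$, so
\[
\cA^*w=w+\alpha^{-1}\cK v=\lambda w,\qquad\cB^*w=\alpha^{-1}g,\quad
\mbox{where }g=L^{-1}v.
\]
We have $\|g\|_1\le C$ and $\alpha/2\le\alpha(1-\lambda)=-(mg,g)\le P\|g\|^2$.
The Poincar\'e inequality on each element gives
\[
\|g\|^2\le C\sum_T(g,\psi_T)^2+C\ell^2\|g\|_1^2 .
\]
The constants so far do not depend on $\ell$. So for a suitable $\ell\ge1/P$ we
get $\operatorname{Var}\,(\zeta,g)=\frac13\sum_T(g,\psi_T)^2\ge1/P$.
\end{proof}

We fix this $\ell$, so that $\|\zeta\|_2\le P$. We also fix a step length
$\vartheta=1/P\le1$ such that $\vartheta\|j_z''(u)\|\le\alpha/2$ for all
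admissible pairs.

\begin{Algorithm}\label{Alg:walk}
Descent with a moving target. The parameters are integers $n,M\ge2$ and a mesh
size $H\le\ell$. Put $s=n^{-1/4}M^{-1/2}$.
\begin{enumerate}
\item Draw $\tau$ uniformly from $\{0,\dots,M-1\}$, and draw independent copies
$\zeta_0,\zeta_1,\dots$ of \eqref{zeta}. Put
\[
W_t=s\sum_{i<t}\zeta_i,\qquad z_t=y_d-W_\tau+W_t .
\]
\item For $t=0,\dots,\tau-1$, compute $\tilde p_t\in V_H$ for the pair
$(u_t,z_t)$ by Lemma \ref{L:coarse}, and set
\[
u_{t+1}=u_t+\vartheta\big(U(\tilde p_t)-u_t\big).
\]
\item Return $u=u_\tau$.
\end{enumerate}
\end{Algorithm}

All iterates lie in $\Uad$, and the last target is $z_\tau=y_d$.

\begin{Theorem}\label{T:walk}
Let Assumptions \ref{A:data} and \ref{A:noise} hold. Let $\omega\le1/n$, let
$\eta$ be given by Lemma \ref{L:kink}, and suppose that
\[
M\ge P\big(n/(\omega\eta)\big)^2,\qquad H\le\min\{\ell,\omega s\}.
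\]
With probability at least $1-1/(2R)-Pn^{-1/4}$, the pair $(u,y_d)$ produced by
Algorithm \ref{Alg:walk} is admissible, $(\eta,\omega)$-regular and
$(1/n)$-stable, and
\[
\|r(u,y_d)\|\le PM^{-1/2},\qquad J(u)\le J(u_0)+Pn^{-1/8}.
\]
\end{Theorem}
\begin{proof}
\emph{Step 1: the position of $y_d$ in the walk is hidden.}
The assertion about $(u_\tau,z_\tau)$ is an event determined by $z_0$, $\tau$ and
the $\zeta_t$. Conditionally on $\tau$ and the $\zeta_t$, fact (G1) shows that
the law of $z_0=y_d-W_\tau$ is within $\|\Delta W_\tau\|/\sigma$ of the law of
$y_d$ in total variation. The mean of this bound is at most
$Ps\sqrt M=Pn^{-1/4}$.

At this cost in probability, we may assume that $z_0$ has the law of $y_d$ and is
independent of $\tau$ and the $\zeta_t$, with $z_t=z_0+W_t$. For the analysis we
continue the iteration up to $t=2M$. Now $\tau$ is independent of the whole
trajectory, and $\zeta_t$ is independent of $(z_0,\dots,z_t)$, which determines
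$u_0,\dots,u_{t+1}$.

\emph{Step 2: the residual is usually small.}
The sums
\[
\Gamma_t=s\sum_{i<t}(\zeta_i,G(u_{i+1}))
\]
form a martingale. For $t\le2M$, the second moments of $\Gamma_t$ and $\|W_t\|_2$
are at most $PMs^2=Pn^{-1/2}$. Let $\cE_1$ be the event that the conclusion of
Lemma \ref{L:kink} holds for $z_0$ and that
\[
|\Gamma_t|+\|W_t\|_2\le n^{-1/8}\qquad\mbox{for all }t\le2M.
\]
By Doob's inequality, $\mathbb P(\cE_1)\ge1-1/(4R)-Pn^{-1/4}$. On $\cE_1$ all
pairs $(v,z_t)$ with $v\in\Uad$ are admissible and $(\eta,\omega)$-regular.

Put $r_t=r(u_t,z_t)$ and $\tilde r_t=U(\tilde p_t)-u_t$. On $\cE_1$ we have
$\|r_t-\tilde r_t\|\le PH$. The variational inequality for the projection gives
$(\alpha u_t+\tilde p_t,\tilde r_t)\le-\alpha\|\tilde r_t\|^2$. Taylor's formula,
the choice of $\vartheta$ and Young's inequality therefore yield
\[
j_{z_t}(u_{t+1})\le j_{z_t}(u_t)-\frac{\vartheta\alpha}2\|\tilde r_t\|^2+PH^2 .
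\]
Moreover $j_{z_{t+1}}(u_{t+1})=j_{z_t}(u_{t+1})-s(\zeta_t,G(u_{t+1}))$. Summing
and using $MH^2\le n^{-1/2}$, we obtain
\begin{equation}\label{energy}
j_{z_t}(u_t)+\frac{\vartheta\alpha}2\sum_{i<t}\|\tilde r_i\|^2
\le j_{z_0}(u_0)+Pn^{-1/8}\qquad(t\le2M).
\end{equation}
Since $|j_{z_0}(u_0)-j_{z_\tau}(u_0)|\le P\|W_\tau\|$, this proves the bound on
the cost.

Put $\rho_t=\|r_t\|+\|\tilde r_t\|$. As $|j_z|\le P$ on admissible pairs,
\eqref{energy} gives $\sum_{t<2M}\rho_t^2\le P$ on $\cE_1$. Note that $n\le M$.
Let $\cE_2$ be the part of $\cE_1$ on which
\begin{equation}\label{window}
\rho_\tau^2+\rho_{\tau+n}^2+\frac1n\sum_{i<n}\rho_{\tau+i}^2\le\frac PM .
\end{equation}
Markov's inequality in the variable $\tau$ shows that
$\mathbb P(\cE_1\setminus\cE_2)\le1/(4R)$ for a suitable $P$. On $\cE_2$, every
assertion except stability holds.

\emph{Step 3: a small residual excludes instability.}
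Condition on $\tau$, $z_0$ and $\zeta_0,\dots,\zeta_{\tau-1}$, and suppose that
$(u_\tau,z_\tau)$ is admissible but not $(1/n)$-stable. It suffices to show that
the conditional probability of $\cE_2$ is at most $Pn^{-1/4}$. Let $\cA$, $\cB$
belong to this pair, and take $\lambda<1/n$ and $w$ from Lemma \ref{L:soft}. All
of these are fixed by the conditioning, whereas $\zeta_\tau,\zeta_{\tau+1},\dots$
are still independent copies of $\zeta$.

On $\cE_2$, for $0\le i\le n$, inequality \eqref{window} gives
\[
\|u_{\tau+i}-u_\tau\|+\|z_{\tau+i}-z_\tau\|\le PnM^{-1/2}\le\omega\eta .
\]
So Lemma \ref{L:lin}(ii) applies to consecutive iterates. Put
$x_i=(r_{\tau+i},w)$ and $q=1-\vartheta\lambda$. Using
$\|r_t-\tilde r_t\|\le P\omega s$, we find for $0\le i<n$ that
\[
x_{i+1}=qx_i+s(\cB\zeta_{\tau+i},w)+\epsilon_i,\qquad
|\epsilon_i|\le P\omega(\rho_{\tau+i}+s).
\]
By \eqref{window}, $|x_n|\le PM^{-1/2}$ and $\sum_{i<n}\epsilon_i^2\le
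P\omega^2n/M$. Define
\[
\Xi=s\sum_{i<n}q^{n-1-i}(\cB\zeta_{\tau+i},w),\qquad
\Sigma=\Big(\sum_{i<n}q^{2i}\Big)^{1/2}.
\]
Since $q\ge1-1/n$, we have $\Sigma\ge\sqrt n/3$. We solve the recursion and apply
the Cauchy--Schwarz inequality. As $\omega\le1/n$, it follows that on $\cE_2$
\begin{equation}\label{interval}
|q^nx_0+\Xi|\le PM^{-1/2}\big(1+\Sigma\omega\sqrt n\big)\le P\Sigma(nM)^{-1/2}.
\end{equation}

The number $q^nx_0$ is fixed by the conditioning. The variable $\Xi$ is a linear
combination of independent uniform variables, so its density is log-concave. By
Lemma \ref{L:soft}, its standard deviation is at least $s\Sigma/P$. A log-concave
density on the line is bounded by the reciprocal of its standard deviation
\cite[Lemma 5.5]{LV}. Hence \eqref{interval} has conditional probability at most
\[
\frac{P\Sigma(nM)^{-1/2}}{s\Sigma}=Pn^{-1/4}.\qedhere
\]
\end{proof}

The outcome can be checked on the coarse mesh. Let $\tilde y$, $\tilde p$,
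$\tilde\cK$ belong to $(u,y_d)$, and put $\tilde\chi=\chi_{\tilde p}$. Let
$\tilde J$ be the cost evaluated with the coarse state. The test consists of the
inequalities
\begin{equation}\label{test}
\begin{gathered}
\|y_d\|\le R_1,\qquad\|U(\tilde p)-u\|\le M^{-1/3},\qquad
|B_{\eta/2}(\tilde p)|\le2\omega^2,\\
\Id+\alpha^{-1}\tilde\chi\tilde\cK\tilde\chi\ge\frac1{2n}\,\Id,\qquad
\tilde J(u)\le\tilde J(u_0)+\frac1{2R}.
\end{gathered}
\end{equation}
The operator $\tilde\chi\tilde\cK\tilde\chi$ vanishes on the orthogonal
complement of $\tilde\chi V_H$. So the fourth inequality says that a matrix of
order $\dim V_H$ is positive semidefinite, which Gaussian elimination decides.
The control $u$ is a combination of $u_0$ and at most $M$ functions
$U(\tilde p_t)$. Consequently Algorithm \ref{Alg:walk} and the test together need
work polynomial in $R$, $M$ and $1/H$.

\begin{Lemma}\label{L:test}
Let $n,M\ge P$, $\omega\le1/(Pn)$ and $H\le\min\{\omega\eta,1/M\}/P$. Then the
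conclusions of Theorem \ref{T:walk} imply \eqref{test}. Conversely, for any
$y_d\in L^2$ and $u\in\Uad$, the test \eqref{test} implies that $(u,y_d)$ is
admissible, $(\eta/4,2\omega)$-regular and $1/(4n)$-stable, and that
\[
\|r(u,y_d)\|\le2M^{-1/3},\qquad J(u)\le J(u_0)+1/R .
\]
\end{Lemma}
\begin{proof}
In both directions the pair is admissible. By Lemma \ref{L:coarse}, the exact and
the computed residuals and costs differ by at most $PH$. This settles the claims
about them. The set $\Omega'=\{|p-\tilde p|>\eta/4\}$ has measure at most
$\omega^2$, and
\[
B_{\eta/2}(\tilde p)\subset B_\eta(p)\cup\Omega',\qquad
B_{\eta/4}(p)\subset B_{\eta/2}(\tilde p)\cup\Omega'.
\]
This settles regularity, and gives $|B_{\eta/4}(p)|\le3\omega^2$ in both
directions. So $\chi$ and $\tilde\chi$ differ on a set of measure at most
$4\omega^2$. As $\cK$ maps $L^2$ into $L^\infty$, we get
\[
\|\chi\cK\chi-\tilde\chi\tilde\cK\tilde\chi\|
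\le2\|(\chi-\tilde\chi)\cK\|+\|\cK-\tilde\cK\|\le P\omega\le\frac\alpha{4n}.
\]
This settles stability.
\end{proof}

\section{Multilevel correction method}

Until the end of the proof of Theorem \ref{T:step}, the desired state is fixed
and nothing is random. We assume that $(u,y_d)$ is an admissible,
$(\eta,\omega)$-regular and $\gamma$-stable pair with
\begin{equation}\label{start}
\omega\le\gamma/P,\qquad\|r(u,y_d)\|+H\le\gamma\omega\eta/P .
\end{equation}
The symbols $y$, $p$, $L$, $m$, $\cK$, $\chi$ and $\cA$ refer to this pair. We
first show that a local minimizer lies nearby.

\begin{Lemma}\label{L:exist}
There is $\bar u\in\Uad$ with $r(\bar u,y_d)=0$ and
$\|\bar u-u\|\le P\gamma^{-1}\|r(u,y_d)\|\le\omega\eta$ such that
\[
J(v)\ge J(\bar u)+\frac{\alpha\gamma}4\|v-\bar u\|^2\qquad
\mbox{for all }v\in\Uad\mbox{ with }\|v-\bar u\|\le\omega\eta .
\]
\end{Lemma}
\begin{proof}
The equation $\cA v=g$ is equivalent to $(1-\chi)v=(1-\chi)g$ together with
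\[
(\Id+\alpha^{-1}\chi\cK\chi)\chi v=\chi g-\alpha^{-1}\chi\cK(1-\chi)g .
\]
Hence $\|\cA^{-1}\|\le P/\gamma$. By Lemma \ref{L:lin}(ii) and \eqref{start}, the
map $v\mapsto v+\cA^{-1}r(v,y_d)$ sends the closed ball of radius $\omega\eta$
around $u$ into itself and contracts it by the factor $P\omega/\gamma\le1/2$. Its
fixed point $\bar u$ satisfies the stated bound. With its adjoint state $\bar p$
we have $\bar u=U(\bar p)\in\Uad$ and $\|\bar p-p\|_{L^\infty}\le
P\omega\eta\le\eta/2$.

Let $\Omega_0=\{\chi=0\}\setminus B_\eta(p)$, so that
$|\alpha\bar u+\bar p|\ge\eta/2$ on $\Omega_0$. Put $w=v-\bar u$. Since
$(\alpha\bar u+\bar p)w\ge0$ pointwise,
\[
(J'(\bar u),w)\ge\frac\eta2\|w\|_{L^1(\Omega_0)}.
\]
Stability gives $\alpha\|w\|^2+(\cK\chi w,\chi w)\ge\alpha\gamma\|w\|^2$.
Regularity gives
\begin{align*}
|(\cK w,w)-(\cK\chi w,\chi w)|&=|(\cK(w+\chi w),(1-\chi)w)|\\
&\le P\|w\|\big(\|w\|_{L^1(\Omega_0)}+\omega\|w\|\big).
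\end{align*}
On the segment from $\bar u$ to $v$, the Hessian of $J$ differs from
$\alpha\,\Id+\cK$ by at most $P\omega\eta$. Thus Taylor's formula yields
\[
J(v)-J(\bar u)\ge\Big(\frac\eta2-P\|w\|\Big)\|w\|_{L^1(\Omega_0)}
+\Big(\frac{\alpha\gamma}2-P\omega\Big)\|w\|^2 .
\]
The claim follows from $\|w\|\le\omega\eta$ and \eqref{start}.
\end{proof}

For a pair of functions $(v,q)$, define
\[
F(v,q)=\begin{pmatrix}f+U(q)-\phi(v)\\ v-y_d-\phi'(v)q\end{pmatrix},\qquad
D(v,q)=\begin{pmatrix}-\phi'(v)&-\alpha^{-1}\chi_q\\1-\phi''(v)q&-\phi'(v)\end{pmatrix}.
\]
We let $S$, $S_H$ and $MG_h$ act componentwise. The state and adjoint state
$\bar X=(\bar y,\bar p)$ of $\bar u$ then satisfy $\bar X=SF(\bar X)$. Put
$h_k=2^{-k}H$. Let $X_0=(\tilde y,\tilde p)$ be the coarse approximation of
$(y,p)$, and put $\tilde D=D(X_0)$. This matrix stays the same on all levels.

\begin{Algorithm}\label{Alg:step}
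One correction step. Let $X_k=(y_{h_k},p_{h_k})\in V_{h_k}^2$ be given.
\begin{enumerate}
\item Solve two Poisson problems by the multigrid method:
\[
\hat X=MG_{h_{k+1}}F(X_k).
\]
\item Find $E\in V_H^2$ such that
\[
(\nabla E,\nabla V)-(\tilde DE,V)=(\tilde D(\hat X-X_k),V)\qquad
\mbox{for all }V\in V_H^2 .
\]
\item Set $X_{k+1}=(y_{h_{k+1}},p_{h_{k+1}})=\hat X+E$.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{T:step}
Under \eqref{start}, the problem in step (2) has a unique solution. The errors
$e_k=\|X_k-\bar X\|$ satisfy $e_k\le\omega\eta$ and
\begin{equation}\label{rec}
e_{k+1}\le\frac18e_k+P\gamma^{-1}h_{k+1}^2 .
\end{equation}
Consequently $e_k\le P\gamma^{-1}h_k^2+(h_k/H)^3$ for all $k\ge0$.
\end{Theorem}
\begin{proof}
Put $X=(y,p)$ and $D=D(X)$. By Lemmas \ref{L:smooth}, \ref{L:coarse} and
\ref{L:exist} and by \eqref{start}, both $X_0$ and $\bar X$ are within
$\omega\eta/2$ of $X$. In particular $e_0\le\omega\eta$.

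We first invert $\Id-SD$. Let $V\in(L^2)^2$ and $(g_1,g_2)=DV$. The equation
$(\Id-SD)(V+E)=V$ means that $E=(E_1,E_2)$ solves
\[
LE_1+\alpha^{-1}\chi E_2=g_1,\qquad LE_2-mE_1=g_2 .
\]
With $v=-\alpha^{-1}\chi E_2$, this is equivalent to
\[
E_1=L^{-1}(v+g_1),\qquad E_2=\cK(v+g_1)+L^{-1}g_2,\qquad
\cA v=-\alpha^{-1}\chi(\cK g_1+L^{-1}g_2).
\]
Hence $\|(\Id-SD)^{-1}\|\le P/\gamma$.

Lemmas \ref{L:coarse} and \ref{L:lin}(i) give $\|D-\tilde D\|_{L^2}\le P\omega$
and $\|\tilde D\|_{L^\infty}\le P$. Since $S$ maps $L^1$ into $L^2$,
\begin{equation}\label{pert}
\|SD-S_H\tilde D\|\le C\|D-\tilde D\|_{L^2}+CH^2\|\tilde D\|_{L^\infty}\le P\omega .
\end{equation}
By \eqref{start} and the Neumann series, $\Lambda=\Id-S_H\tilde D$ is invertible
with $\|\Lambda^{-1}\|\le P/\gamma$. So step (2) has a unique solution. It
satisfies $E=S_H\tilde D(X_{k+1}-X_k)$, that is,
$\Lambda(X_{k+1}-X_k)=\hat X-X_k$. Therefore
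\begin{equation}\label{split}
\begin{split}
\Lambda(X_{k+1}-\bar X)={}&\big(\hat X-SF(X_k)\big)+(SD-S_H\tilde D)(X_k-\bar X)\\
&+S\big(F(X_k)-F(\bar X)-D(X_k-\bar X)\big).
\end{split}
\end{equation}

Suppose that $e_k\le\omega\eta$. Then $\|F(X_k)\|\le P$, and \eqref{MG} bounds
the first term by $Ph_{k+1}^2$. By \eqref{pert}, the second term is at most
$P\omega e_k$. We estimate the argument of $S$ in the third term in $L^1$. By
Lemma \ref{L:lin}(i) and the Cauchy--Schwarz inequality, the part coming from $U$
is at most $P\omega e_k$. Since $\bar p$ is bounded and $\phi'$, $\phi''$ are
bounded and Lipschitz, the other parts are bounded pointwise by
\[
P\big(|X_k-X|+|\bar X-X|\big)|X_k-\bar X| .
\]
The integral of this function is at most $P\omega\eta e_k$.

Thus \eqref{split} gives $e_{k+1}\le P\gamma^{-1}(\omega e_k+h_{k+1}^2)$. By
\eqref{start}, this implies \eqref{rec} and $e_{k+1}\le\omega\eta$, which
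completes the induction. The last estimate follows by summing \eqref{rec}, since
$h_{k+1}^2=h_k^2/4$ and $8^{-k}=(h_k/H)^3$.
\end{proof}

We now fix the parameters as functions of $R$, in the following order. Take $n$
so large that the probability in Theorem \ref{T:walk} is at least $1-1/R$ and
that $n$ is as required in Lemma \ref{L:test}. Then take $\omega$, which
determines $\eta$ by the formula of Lemma \ref{L:kink}. Then take $M$, and
finally $H$. We choose them so that the hypotheses of Theorem \ref{T:walk} and
Lemma \ref{L:test} hold, and so that \eqref{start} holds with
\[
\big(\eta,\ \omega,\ \gamma,\ \|r(u,y_d)\|\big)\quad\mbox{replaced by}\quad
\big(\eta/4,\ 2\omega,\ 1/(4n),\ 2M^{-1/3}\big).
\]
Each condition compares one parameter with a monomial in $R$ and the parameters
chosen before it. So we can arrange that
\begin{equation}\label{poly}
n,\quad\omega^{-1},\quad\eta^{-1},\quad M,\quad H^{-1}\ \le\ CR^c .
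\end{equation}

\begin{Algorithm}\label{Alg:full}
The multilevel correction method. The input consists of the data, a number $R_0$
with which Assumption \ref{A:data} holds, any control $u_0\in\Uad$, and a mesh
size $h$ of the hierarchy.
\begin{enumerate}
\item For $R=R_0,2R_0,4R_0,\dots$, run Algorithm \ref{Alg:walk} from $u_0$, with
the parameters belonging to $R$ and with fresh random numbers. Stop at the first
value $R=R_*$ for which the test \eqref{test} is passed.
\item Starting from the resulting $X_0\in V_H^2$, apply Algorithm \ref{Alg:step}
until $h_k\le h$.
\item Return $(y_h,p_h)=X_k$ and $u_h=U(p_h)$.
\end{enumerate}
\end{Algorithm}

We put $R_*=\infty$ if step (1) does not stop. In the next two theorems
$P_*=CR_*^c$, where $c$ is absolute and $C$ depends only on $\Omega$ and the
hierarchy.

\begin{Theorem}\label{T:error}
Let Assumption \ref{A:data} hold with $R_0$, and let $y_d\in L^2(\Omega)$ be
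arbitrary. If $R_*<\infty$, then \eqref{OCP}--\eqref{state} has a strict local
minimizer $\bar u$, independent of $h$, such that
\begin{equation}\label{final}
\|\bar u-u_h\|+\|\bar y-y_h\|+\|\bar p-p_h\|\le P_*h^2 .
\end{equation}
It satisfies $J(\bar u)\le J(u_0)+1/R_0$ and
\begin{equation}\label{growth}
J(v)\ge J(\bar u)+P_*^{-1}\|v-\bar u\|^2\qquad
\mbox{for all }v\in\Uad\mbox{ with }\|v-\bar u\|\le P_*^{-1}.
\end{equation}
\end{Theorem}
\begin{proof}
By Lemma \ref{L:test} and the choice of the parameters, the control $u$ that
passes the test satisfies the assumptions of Lemma \ref{L:exist} and Theorem
\ref{T:step}. Lemma \ref{L:exist} and \eqref{poly} give \eqref{growth}. That
lemma applied to $v=u$ also gives $J(\bar u)\le J(u)\le J(u_0)+1/R_*$. Theorem
\ref{T:step} and \eqref{poly} give the estimates for $y_h$ and $p_h$. Finally,
$\|\bar u-u_h\|\le\alpha^{-1}\|\bar p-p_h\|$.
\end{proof}

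\begin{Theorem}\label{T:work}
Let Assumption \ref{A:data} hold with $R_0$, and put $N=\dim V_h$.
\begin{enumerate}
\item[(i)] For every $y_d\in L^2(\Omega)$, if $R_*<\infty$, the work of Algorithm
\ref{Alg:full} is at most $CN+P_*$.
\item[(ii)] Let $y_d=y_0+\sigma\xi$ with $y_0\in L^2(\Omega)$ and $\sigma>0$,
where $y_0$, $u_0$ and the other data are deterministic. Then $R_*<\infty$ almost
surely, and for every $\delta\in(0,1)$,
\[
\mathbb P\Big(R_*\le2\max\{R_0,\|y_0\|,\sigma,\sigma^{-1},\delta^{-1}\}\Big)\ge1-\delta .
\]
The probability refers to $\xi$ and to the independent random numbers of the
algorithm.
\end{enumerate}
\end{Theorem}
\begin{proof}
By \eqref{poly}, one round of step (1) costs at most $CR^c$. Since $R$ doubles,
all rounds together cost at most $P_*$. A correction step to level $k$ needs
$C\dim V_{h_k}$ operations for the load vectors, the two multigrid solves and the
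transfers between meshes. It needs $P_*$ operations for the coarse linear system.
The dimensions grow geometrically, so the total is at most
$CN+P_*(1+\log(N+1))$. As $P_*\log(N+1)\le2P_*\sqrt N\le N+P_*^2$, this proves
(i).

For (ii), let $R'$ be the maximum in the statement. One of the values $2^iR_0$
lies in $[R',2R')$. Assumptions \ref{A:data} and \ref{A:noise} hold for this
value $R$. Regard the corresponding round as defined whether or not the algorithm
reaches it. By Theorem \ref{T:walk} and Lemma \ref{L:test}, it passes the test
with probability at least $1-1/R\ge1-\delta$, and in that case $R_*\le R$.
Letting $\delta\to0$ shows that $R_*<\infty$ almost surely.
\end{proof}

Theorems \ref{T:error} and \ref{T:work} together give \eqref{intro}.

\begin{Remark}
The factor $C$ in front of $N$ is essentially the cost of two multigrid solves on
each level. It does not contain an iteration count of an optimization algorithm,
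as the work estimate for the linear-quadratic problem in \cite[Section 3]{GXY}
does. Also, the Hessian of $J$ at $\bar u$ need not be coercive on all of $L^2$,
as is assumed in \cite[Assumption 4.1]{GXY}.
\end{Remark}

\begin{Remark}
Without the noise, the constant in \eqref{growth} cannot be bounded in terms of
the size of the data, whichever local minimizer is chosen. To see this, let
$\phi(y)=y^3$, $\alpha=1$, $0\ne\psi\in C_c^\infty(\Omega)$ and
$L=-\Delta+3\psi^2$. By continuity, there is $t>0$ for which the bottom of the
spectrum of $\Id+L^{-1}(1-6t\psi^2)L^{-1}$ is zero. This operator then has a
bounded null vector $w$, and we normalize it by $\|w\|_{L^\infty}=1$. Put
\[
u^\circ=-t\psi,\qquad f=-\Delta\psi+\psi^3-u^\circ,\qquad y_d=\psi-tL\psi,
\]
and $a=u^\circ-\epsilon$, $b=u^\circ+\epsilon$ with $0<\epsilon\le1$. Then
$J'(u^\circ)=0$, and $J''(u^\circ)$ is the operator above. Hence
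$J(u^\circ\pm\epsilon w)\le\min_{\Uad}J+\mathcal O(\epsilon^3)$. For fixed $P_*$
and small $\epsilon$, inequality \eqref{growth} would cover all of $\Uad$ and
give $\epsilon^2=\mathcal O(P_*\epsilon^3)$. This fails as $\epsilon\to0$,
although the data stay bounded.
\end{Remark}

\section{Concluding remarks}

We have shown that, for a desired state with a small Gaussian component, a strict
local minimizer of \eqref{OCP}--\eqref{state} can be computed to second order
accuracy for the price of a fixed number of Poisson solves and an additive
polynomial term. The coercivity, the sufficiently fine coarse mesh and the good
starting point are all produced and verified by the algorithm. We have not shown
that every local minimizer is well conditioned. The moving target leads the
iteration to one that is.

Several questions remain. We do not know whether the same polynomial bound holds
for a descent iteration with a fixed target. Our constants degenerate as
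$\alpha\to0$, and the case $\alpha=0$ is not covered. It would also be useful to
obtain realistic exponents, most of whose size comes from Lemma \ref{L:kink}.
Finally, the proof of Theorem \ref{T:walk} relies mainly on the linear dependence
of the cost on the desired state. This suggests trying the method for other state
equations.

\end{document}
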